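# Two-stage stochastic equilibrium problems with multiple second-stage equilibria: Lipschitz stability and numerical schemes

Claude

*Autonomous unpublished manuscript*

We study two-stage stochastic equilibrium problems with equilibrium constraints (SEPECs) whose second stage is a possibly nonmonotone variational inequality on a polytope. The data are bounded and Lipschitz, and the operator carries an additive random term with a bounded, suitably decaying density. If the operator has a Lipschitz derivative in the second-stage variable, then the expected cost of an optimistic or pessimistic leader is Lipschitz continuous, although the cost in a single scenario may jump. If the derivative is α-Hölder, the expected cost is Hölder of order 2α/(1+α). This order is sharp when the second stage has dimension at least two. For a leader who averages over the equilibria, Lipschitz continuity can fail even with C^∞ data. Convergence results for sample average approximation are derived.

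**Keywords:** stochastic equilibrium problems with equilibrium constraints; multiple equilibria; error bound; sample average approximation; Nash stationary point

**AMS Subject Classifications:** 90C15; 91A15; 90C33; 90C31

## 1. Introduction

In [21], Zhang and Xu formulated a two-stage SEPEC and analysed its sample average approximation (SAA). They observed that a leader who faces several second-stage equilibria may be an optimist, a pessimist, or neither. They then removed the distinction by assuming that the second stage is strongly monotone. This makes the cost in every scenario Lipschitz, and their stationarity theory rests on that property. Without uniqueness, equilibria appear and disappear as the leaders move, and the scenario costs jump. Only *expected* costs enter the first-stage game, however. We therefore ask whether the randomness already present in the model can take the place of uniqueness, and for which attitudes of the leaders.

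We first recall what is known. In deterministic bilevel programming, Bolte et al. [1] showed that every locally bounded, lower semicontinuous semi-algebraic function is the optimistic value function of a polynomial problem on a box. Positive results use extra structure, such as a Polyak–Łojasiewicz condition [3]. For stochastic problems, Shapiro [15] studied continuity of the second-stage value, and Xu and Ye [18] worked with constraint qualifications that make it Lipschitz scenario by scenario. Burtscheidt, Claus and Dempe [2] and Claus [5] obtained regularity of the expected cost for linear lower levels.

For nonlinear problems, Sard's theorem shows that equilibria are regular for almost every perturbation, an argument going back to Debreu [6]. Jiang et al. [10] point out that a perturbation cannot in general make them regular for all decisions of the leader at once. The closest quantitative tool is Yomdin's theorem [19,20]. It bounds the volume of the $\epsilon$-neighbourhood of the critical values of a $C^r$ map of $\mathbb R^k$, on a ball, by $C\epsilon^{1-1/r}$. This falls short of a Lipschitz estimate for every finite $r$. For semi-algebraic maps the bound improves to $C\epsilon$ [20], but we assume no such structure.

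In this article, the second-stage feasible set is a polytope, the data are bounded and Lipschitz, and an additive shock with a bounded, suitably decaying density enters the operator (Assumption 2.1). Suppose that the operator is $C^{1,1}$ in the second-stage variable. We prove the following.

- Outside an event of probability $O(\epsilon/\delta)$, no continuous perturbation of the operator of size $\epsilon$ moves the equilibrium set by more than $\delta\le1$.
- The best and the worst equilibrium cost change by $O(\epsilon)$ on average. Hence optimistic and pessimistic expected costs are Lipschitz.

For $C^{1,\alpha}$ operators the second estimate holds with exponent $2\alpha/(1+\alpha)$. This is twice the exponent given by Yomdin's bound, and it is sharp in dimension at least two. The gain comes from counting only the extreme values of the operator along certain curves, rather than all its critical values. The attitude matters: the expected cost of a neutral leader need not be Lipschitz even for $C^\infty$ data. To our knowledge these results are new.

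Section 2 contains the model and the stability theorem. Section 3 gives source problems and the two counterexamples. Section 4 treats SAA, and Section 5 lists the limitations.

We write $B(z,r)$ for a closed ball, $\mathcal B$ for the unit ball, $\mathbb H$ for the Hausdorff distance, $|A|$ for Lebesgue outer measure, and $\mathcal H^{k-1}$ for Hausdorff measure. The normal cone to $Q$ is $\mathcal N_Q$, and the Clarke subdifferential [4] is $\partial$. The positive constants $C$ and $c$ may change from line to line.

## 2. The model

Leader $i\in\{1,\dots,M\}$ chooses $x_i$ in a nonempty compact convex set $X_i$. Let $X=X_1\times\dots\times X_M\subset\mathbb R^m$, and let $Q\subset\mathbb R^k$ be a nonempty polytope. The random vector is $\xi=(\zeta,\eta)$ with $\eta\in\mathbb R^k$. The set of second-stage equilibria is

$$Y(x,\xi):=\{y\in Q:\ 0\in G(x,y,\zeta)-\eta+\mathcal N_Q(y)\}.\tag{1}$$

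When $G$ is continuous in $y$, this set is nonempty and compact [8, Corollary 2.2.5].

### 2.1. *Attitudes of the leaders*

Let $f_i(x,y,\xi)$ be the cost of leader $i$. Fix $\lambda_i\in[0,1]$ and put

$$v_i(x,\xi):=\lambda_i\min_{y\in Y(x,\xi)}f_i(x,y,\xi)+(1-\lambda_i)\max_{y\in Y(x,\xi)}f_i(x,y,\xi).$$

The SEPEC is the Nash game

$$\min_{x_i\in X_i}\ \vartheta_i(x_i,x_{-i}):=\mathbb E[v_i(x_i,x_{-i},\xi)],\qquad i=1,\dots,M.\tag{2}$$

The choices $\lambda_i\equiv1$ and $\lambda_i\equiv0$ give the optimistic and pessimistic models (8) and (11) of [21].

**Assumption 2.1** *The functions $G$ and $f_i$ are Borel and are defined for all $x\in\mathbb R^m$ and $y\in\mathbb R^k$. There are constants $\alpha\in(0,1]$, $L\ge1$ and $\bar p$ such that:*

*(a) $G$ is $L$-Lipschitz in $(x,y)$, bounded by $L$ for $y\in Q$, and differentiable in $y$, with*
$$\|\nabla_yG(x,y,\zeta)-\nabla_yG(x,y',\zeta)\|\le L\|y-y'\|^\alpha;$$

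*(b) each $f_i$ is bounded by $L$ and $L$-Lipschitz in $(x,y,\eta)$;*

*(c) given $\zeta$, the vector $\eta$ has a density $p(\cdot\mid\zeta)$ with*
$$\sum_{q\in\mathbb Z^k}\ \sup_{q+[0,1]^k}p(\cdot\mid\zeta)\le\bar p.$$

Condition (c) holds for uniformly bounded densities on a fixed bounded set, and for Gaussian densities with a fixed nonsingular covariance. In the examples below, formulae are understood to be cut off outside a neighbourhood of $X\times Q$. Throughout,

$$\beta:=\frac{2\alpha}{1+\alpha}.$$

### 2.2. *Stability of the second-stage equilibria*

We begin with a result on equations. In it, $S$ is a system of walls. For most right-hand sides, each approximate solution is connected, without crossing a wall, to an exact solution of every nearby equation. Step 1 of the proof uses the usual covering argument of quantitative Sard theory. The count along curves in Step 3 is in the spirit of the Kronrod–Vitushkin variations; see [20] for both.

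**LEMMA 2.1** *Let $k\ge2$ and $\Lambda\ge1$. Let $F:\mathbb R^k\to\mathbb R^k$ be differentiable, with $\|\nabla F\|\le\Lambda$ and $\|\nabla F(z)-\nabla F(z')\|\le\Lambda\|z-z'\|^\alpha$. Let $D$ lie in a ball of radius $R$, let $S\subset\mathbb R^k$ be compact, and let $\epsilon\in(0,1]$. Then there is a set $W$ with*

$$|W|\le C\left(\epsilon^\beta+\epsilon\,\mathcal H^{k-1}(S)+|S+\epsilon\mathcal B|\right),\qquad C=C(k,\alpha,\Lambda,R),\tag{3}$$

*which has the following property. Suppose that $w\notin W$, $z\in D$ and $\|F(z)-w\|\le\epsilon$. Then, for every continuous $\tilde F$ with $\sup\|\tilde F-F\|\le\epsilon$, the point $z$ can be joined to a solution of $\tilde F(\cdot)=w$ by a path that does not meet $S$.*

*Proof* We may assume that $\mathcal H^{k-1}(S)<\infty$. We may also assume that $\epsilon\le1/8$, since otherwise $W=F(D)+\mathcal B$ will do. Let $\sigma(z)$ be the second smallest singular value of $\nabla F(z)$. It satisfies $|\sigma(z)-\sigma(z')|\le\Lambda\|z-z'\|^\alpha$. Put

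$$r(z):=\left(\frac{\sigma(z)}{2\Lambda}\right)^{1/\alpha}\le1,\qquad r_0:=(8\epsilon)^{1/(1+\alpha)}\in[\epsilon,1].$$

*Step 1. Two exceptional sets.* Let $W_1:=F(S)+9\epsilon\mathcal B$. A maximal $\epsilon$-separated subset of $S$ has at most $C\epsilon^{-k}|S+\epsilon\mathcal B|$ points. The balls of radius $(\Lambda+9)\epsilon$ about their images cover $W_1$. Hence $|W_1|\le C|S+\epsilon\mathcal B|$.

Let $D_0:=\{z\in D:r(z)\le r_0\}$ and $W_2:=F(D_0)+\epsilon\mathcal B$. Cover $D_0$ by at most $Cr_0^{-k}$ balls of radius $r_0$ centred in $D_0$. On each ball, $F$ differs from its linearization at the centre by at most $\Lambda r_0^{1+\alpha}=8\Lambda\epsilon$. Two singular values of that linearization are at most $2\Lambda r_0^\alpha$. So the $\epsilon$-neighbourhood of the image of the ball lies in a box with two sides of length $C\epsilon$ and $k-2$ sides of length $Cr_0$. Therefore

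$$|W_2|\le C\epsilon^2r_0^{-2}\le C\epsilon^\beta.$$

*Step 2. Charts.* Fix $z_0\in D\setminus D_0$, and write $r=r(z_0)$ and $s=\sigma(z_0)=2\Lambda r^\alpha$. After isometries of the source and the target, we have $z_0=0$, $F(0)=0$ and

$$\nabla F(0)=\operatorname{diag}(\Sigma,\sigma_k),\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{k-1}),\qquad\sigma_1\ge\dots\ge\sigma_{k-1}=s\ge\sigma_k\ge0.$$

Write $F=(\bar F,F_k)$ and define $\Psi(z):=(\Sigma^{-1}\bar F(z),z_k)$. On $B(0,r)$ we have

$$\|\nabla\Psi-I\|\le\Lambda r^\alpha/s=\tfrac12,\qquad\|\nabla F_k\|\le\tfrac32s.$$

Thus $\Psi$ is injective on $B(0,r)$ and its inverse is $2$-Lipschitz. By the contraction principle, its image contains $B(0,r/2)$. Define

$$U:=\{\Sigma a:\ a\in\mathbb R^{k-1},\ \|a\|\le r/4\},\qquad I_0:=[-r/4,r/4],$$

and let $\varphi(u,t):=\Psi^{-1}(\Sigma^{-1}u,t)$ on $U\times I_0$. Then

$$F(\varphi(u,t))=(u,h(u,t)),\qquad|h(u,t)-h(u',t)|\le3\|u-u'\|,\tag{4}$$

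where $h:=F_k\circ\varphi$. The $(k-1)$-dimensional volume of $U$ is at most $Csr^{k-1}\le Cr^{k-1+\alpha}$.

If $z\in B(0,r/12)$, then $\|\Psi(z)\|\le r/8$. Since $sr\ge2r_0^{1+\alpha}=16\epsilon$, it follows that

$$z=\varphi(u',t')\quad\text{for some }t'\in I_0\text{ and some }u'\text{ with }B(u',2\epsilon)\subset U.\tag{5}$$

*Step 3. The exceptional set of a chart.* For $u\in U$, let $\nu(u)$ be the number of $t\in I_0$ with $\varphi(u,t)\in S$. It is at most the number of preimages of $u$ under $\bar F$ in $S\cap B(0,r)$. The integral of the multiplicity of a $\Lambda$-Lipschitz map into $\mathbb R^{k-1}$ is at most $\Lambda^{k-1}$ times the $\mathcal H^{k-1}$-measure of its domain [9, 2.10.11]. Hence

$$\int_U\nu(u)\,du\le\Lambda^{k-1}\mathcal H^{k-1}(S\cap B(0,r)).$$

If $\nu(u)<\infty$, these values of $t$ cut $I_0$ into at most $\nu(u)+1$ closed intervals $J$. Let $V(u)$ consist of the numbers $\min_Jh(u,\cdot)$ and $\max_Jh(u,\cdot)$ for these intervals. Put

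$$W(z_0):=\{(u,b)\in U\times\mathbb R:\ \nu(u)=\infty\ \text{ or }\ d(b,V(u))\le9\epsilon\}.$$

Up to a null set, this is the projection of a Borel set (quantify over the endpoints of $J$), so it is measurable. As $V(u)$ has at most $2\nu(u)+2$ elements, Fubini's theorem gives

$$|W(z_0)|\le C\epsilon\left(r^{k-1+\alpha}+\mathcal H^{k-1}(S\cap B(z_0,r))\right).\tag{6}$$

*Step 4. Persistence of solutions.* Let $w=(u,b)\notin W_1\cup W(z_0)$. Let $z\in B(z_0,r/12)$ satisfy $\|F(z)-w\|\le\epsilon$, and write $z=\varphi(u',t')$ as in (5). By (4),

$$\|u-u'\|\le\epsilon,\qquad B(u,\epsilon)\subset U,\qquad|h(u,t')-b|\le4\epsilon.$$

We claim that

$$\varphi(\tilde u,t)\notin S\quad\text{whenever}\quad\|\tilde u-u\|\le\epsilon\ \text{ and }\ |h(u,t)-b|\le5\epsilon.\tag{7}$$

Indeed, for such a point (4) gives $\|F(\varphi(\tilde u,t))-w\|\le9\epsilon$, while $w\notin W_1$.

Let $J$ be an interval from Step 3 that contains $t'$. The interval $h(u,J)$ contains a point within $4\epsilon$ of $b$, and both its endpoints are more than $9\epsilon$ from $b$. It therefore contains $b-5\epsilon$ and $b+5\epsilon$. Choose a closest pair of points of $J$ at which these two values are taken. They bound an interval $J'=[t_0,t_1]\subset J$ on which $|h(u,\cdot)-b|\le5\epsilon$. Suppose that $h(u,t_0)=b-5\epsilon$; the other case is symmetric.

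On the tube $B(u,\epsilon)\times J'$, write

$$\tilde F(\varphi(\tilde u,t))-w=\big(\tilde u-u+\bar e(\tilde u,t),\ \ell(\tilde u,t)\big).$$

Then $\|\bar e\|\le\epsilon$ and $|\ell(\tilde u,t)-(h(u,t)-b)|\le4\epsilon$. In particular, $\ell<0$ at $t=t_0$ and $\ell>0$ at $t=t_1$. Let $\Pi_{J'}$ be the projection onto $J'$. By Brouwer's theorem, the map

$$(\tilde u,t)\mapsto\big(u-\bar e(\tilde u,t),\ \Pi_{J'}(t-\ell(\tilde u,t))\big)$$

has a fixed point $(u^*,t^*)$ in the tube. The signs of $\ell$ force $t_0<t^*<t_1$, so $\ell(u^*,t^*)=0$. Thus $\tilde F(\varphi(u^*,t^*))=w$.

Now take the image under $\varphi$ of the polygonal path

$$(u',t')\to(u,t')\to(u,t^*)\to(u^*,t^*).$$

The first and last segments avoid $S$ by (7). The middle segment, apart from its endpoints, lies over the interior of $J$, so it avoids $S$ too.

*Step 5. Covering.* By the $5r$-covering lemma, there are finitely many points $z_j\in D\setminus D_0$, with $r_j=r(z_j)$, such that the balls $B(z_j,r_j/60)$ are disjoint and the balls $B(z_j,r_j/12)$ cover $D\setminus D_0$. Disjointness gives $\sum_jr_j^k\le C$.

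If $z\in B(z_j,r_j)$, then $|\sigma(z)-\sigma(z_j)|\le\sigma(z_j)/2$, so $r_j$ is comparable to $r(z)$. Comparing the volumes of the disjoint balls shows that $z$ lies in at most $C$ of the balls $B(z_j,r_j)$. Summing (6), we obtain

$$\sum_j|W(z_j)|\le C\epsilon\left(r_0^{\alpha-1}+\mathcal H^{k-1}(S)\right)\le C\left(\epsilon^\beta+\epsilon\,\mathcal H^{k-1}(S)\right).$$

Take $W:=W_1\cup W_2\cup\bigcup_jW(z_j)$. If $w\notin W$, $z\in D$ and $\|F(z)-w\|\le\epsilon$, then $z\notin D_0$, and Step 4 applies in some chart. ■

For a continuous map $e:Q\to\mathbb R^k$, let $Y^e(x,\xi)$ be the set (1) with $G+e$ in place of $G$. We write $\|e\|$ for the supremum norm. Constant maps $e$ with $\|e\|\le\epsilon$ already produce all points whose residual in (1) is at most $\epsilon$.

The graph of $(x,e,\xi)\mapsto Y^e(x,\xi)$ is Borel with compact sections. The suprema over $x$ or $e$ used below are therefore universally measurable, and we work with completed measures.

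**THEOREM 2.1** *Let Assumption 2.1 hold. There is a constant $C=C(k,Q,\alpha,L,\bar p)$ such that, for all $x$ and all $\epsilon,\delta\in(0,1]$,*

$$\operatorname{Prob}\Big\{\sup_{\|e\|\le\epsilon}\mathbb H\big(Y^e(x,\xi),Y(x,\xi)\big)>\delta\Big\}\le C\Big(\epsilon^\beta+\frac\epsilon\delta\Big)\tag{8}$$

*and*

$$\mathbb E\Big[\sup_{\|e\|\le\epsilon}\Big|\min_{Y^e(x,\xi)}f_i(x,\cdot,\xi)-\min_{Y(x,\xi)}f_i(x,\cdot,\xi)\Big|\Big]\le C\epsilon^\beta.\tag{9}$$

*Estimate (9) also holds with maxima in place of minima.*

*Proof* If $k=1$, append a dummy coordinate: use $Q\times\{0\}$, the operator $(G,0)$ and an independent uniform shock. So assume $k\ge2$. Fix $x$, $\zeta$ and a cube $T=q+[0,1]^k$. By Assumption 2.1(c), it suffices to prove both estimates for Lebesgue measure in $\eta\in T$, with a constant independent of $x$, $\zeta$ and $q$.

Let $\Pi$ be the projection onto $Q$, and consider Robinson's normal map [13],

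$$F(z):=G(x,\Pi z,\zeta)+z-\Pi z.$$

Then

$$Y^e(x,\xi)=\Pi\{z:\ F(z)+e(\Pi z)=\eta\}.$$

The difference $F(z)-z$ is bounded. Hence all $z$ with $\|F(z)-\eta\|\le1$ and $\eta\in T$ lie in a ball $B:=B(q,R)$, where $R$ depends only on $k$, $Q$ and $L$.

The space $\mathbb R^k$ is the union of finitely many polyhedra $P$, on each of which $\Pi$ agrees with the orthogonal projection onto an affine subspace [13]. So $F$ agrees on $P$ with a map $F_P$ that satisfies the hypotheses of Lemma 2.1 with $\Lambda=L+1$. The boundary $\Gamma_P$ of the convex set $P\cap B$ satisfies

$$\mathcal H^{k-1}(\Gamma_P)\le C,\qquad|\Gamma_P+\epsilon\mathcal B|\le C\epsilon.$$

Given a compact set $S\subset B$, apply the lemma to $F_P$ with $D=P\cap B$, walls $S\cup\Gamma_P$, and $\tilde F=F_P+e\circ\Pi$. A path that starts in $P\cap B$ and avoids $\Gamma_P$ stays in $P\cap B$, where $F=F_P$. Taking the union over $P$, we obtain a set $W(S)$ satisfying (3) with the following property:

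(∗) If $\eta\in T\setminus W(S)$, $\|F(z)-\eta\|\le\epsilon$ and $\|e\|\le\epsilon$, then $z$ is joined in $B\setminus S$ to a point $z'$ with $F(z')+e(\Pi z')=\eta$.

*Proof of (8).* Let $S$ be the part in $B$ of the hyperplanes of a cubic grid of mesh $\delta/\sqrt k$. Then $\mathcal H^{k-1}(S)\le C/\delta$ and $|S+\epsilon\mathcal B|\le C\epsilon/\delta$. The points $z$ and $z'$ in (∗) lie in the same grid cube, so $\|\Pi z-\Pi z'\|\le\delta$. Thus, for $\eta\in T\setminus W(S)$ and any $e,e'$ of norm at most $\epsilon$, every point of $Y^{e'}$ is within $\delta$ of $Y^e$. This proves (8).

*Proof of (9).* The function $g(z):=f_i(x,\Pi z,\zeta,F(z))$ is $C$-Lipschitz and bounded by $L$. Define

$$\underline g(\eta):=\min\{g(z):\|F(z)-\eta\|\le\epsilon\},$$

$$\bar g(\eta):=\sup_{\|e\|\le\epsilon}\min\{g(z):F(z)+e(\Pi z)=\eta\}.$$

If $\|F(z)-\eta\|\le\epsilon$, then $|g(z)-f_i(x,\Pi z,\xi)|\le L\epsilon$. So the supremum in (9) is at most $\bar g(\eta)-\underline g(\eta)+2L\epsilon$.

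Take as walls the level sets $S_\tau:=\{z\in B:g(z)=\tau\}$. A path in $B\setminus S_\tau$ that starts in $\{g<\tau\}$ stays there. By (∗), the inequalities $\underline g(\eta)<\tau<\bar g(\eta)$ with $\eta\in T$ therefore imply $\eta\in W(S_\tau)$. Hence

$$\int_T(\bar g-\underline g)\,d\eta\le C\int_{-L}^L\left(\epsilon^\beta+\epsilon\,\mathcal H^{k-1}(S_\tau)+|S_\tau+\epsilon\mathcal B|\right)d\tau.$$

The coarea formula gives $\int\mathcal H^{k-1}(S_\tau)\,d\tau\le C$. Moreover,

$$S_\tau+\epsilon\mathcal B\subset\{z\in B(q,R+1):|g(z)-\tau|\le C\epsilon\},$$

so Fubini's theorem gives $\int|S_\tau+\epsilon\mathcal B|\,d\tau\le C\epsilon$. Since $\epsilon\le\epsilon^\beta$, this proves (9). For maxima, replace $f_i$ by $-f_i$. ■

The next result takes over the role of [21, Lemma 2.1].

**COROLLARY 2.1** *Let Assumption 2.1 hold, and put*

$$o_i(x,\epsilon,\xi):=\sup_{\|x'-x\|\le\epsilon}|v_i(x',\xi)-v_i(x,\xi)|.$$

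*Then $\mathbb E[o_i(x,\epsilon,\xi)]\le C\epsilon^\beta$ for all $x$ and all $\epsilon>0$. In particular, $\vartheta_i$ is Hölder continuous of order $\beta$, and it is Lipschitz continuous if $\alpha=1$.*

*Proof* We have $Y(x',\xi)=Y^e(x,\xi)$ with $e=G(x',\cdot,\zeta)-G(x,\cdot,\zeta)$, and $\|e\|\le L\|x'-x\|$. If $L\epsilon\le1$, apply (9) and the Lipschitz continuity of $f_i$ in $x$. Otherwise use $|v_i|\le L$. ■

## 3. Source problems and counterexamples

### 3.1. *Bilevel games and transit markets*

Suppose that follower $j$ minimizes $R_j(x,y,\zeta)-\eta_j^Ty_j$ over a polytope. Assume that $R_j$ is $C^3$ and convex in $y_j$, and that $\zeta$ is bounded. The followers' Nash equilibria are then given by (1) with $G=(\nabla_{y_j}R_j)_j$, and Assumption 2.1(a) holds with $\alpha=1$. No restriction is placed on the interaction between followers, so coordination games are included.

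Likewise, in a transit market of the kind described in [21, Section 3.3], let $Q$ be the set of route flows. Let $G$ be a vector of $C^2$ route costs, and let $-\eta$ contain one random cost term per route. Then (1) is the set of user equilibria, and the route costs may be asymmetric and nonmonotone.

### 3.2. *Operators with a Hölder derivative*

We show that the exponent $\beta$ cannot be improved. In particular, $C^{1,1}$ cannot be replaced by $C^{1,\alpha}$ with $\alpha<1$ in the Lipschitz statement. The tree-like map below is modelled on Kaufman's construction [11].

**PROPOSITION 3.1** *Let $k\ge2$, $\alpha\in(0,1)$ and $\gamma>\beta$. There is a problem with one optimistic leader and $X=[0,1]$ which satisfies Assumption 2.1 and*

$$\limsup_{x\downarrow0}\ x^{-\gamma}|\vartheta(x)-\vartheta(0)|=\infty.$$

*The same holds for a pessimistic leader.*

*Proof* By appending dummy coordinates, we may take $k=2$. Choose $\rho<1/2$ so close to $1/2$ that $\theta:=\rho^{1+\alpha}$ satisfies

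$$\gamma_0:=2-\frac{\log4}{\log(1/\theta)}<\gamma.$$

This is possible because $\gamma_0\to\beta$ as $\rho\uparrow1/2$. Put $\kappa:=(1-2\theta)/(1-\theta)\in(0,1)$.

Let $K=[-1,1]^2$, with vertices $d_1,\dots,d_4$. For a word $w=l_1\dots l_j$ over $\{1,2,3,4\}$, possibly empty, write $|w|=j$ and set

$$c_w:=\tfrac12\sum_{s=1}^j\rho^{s-1}d_{l_s},\qquad K_w:=c_w+\rho^jK,\qquad b_w:=\sum_{s=1}^j\theta^{s-1}d_{l_s}.$$

Choose smooth functions $\psi_0,\dots,\psi_4$ with values in $[0,1]$ and disjoint compact supports in the interior of $K$. We require $\psi_0=1$ near the origin, and $\psi_l=1$ near $K_l$ for $l=1,\dots,4$. Define

$$F_0(y):=\frac\kappa4\psi_0(y)y+\sum_{l=1}^4\psi_l(y)d_l,\qquad F(y):=\sum_w\theta^{|w|}F_0\Big(\frac{y-c_w}{\rho^{|w|}}\Big).$$

The term indexed by $w$ is supported in $K_w$ and is constant near each $K_{wl}$. So the gradients of the terms have disjoint supports. They are $O(\rho^{\alpha|w|})$, and they all have the same $\alpha$-Hölder seminorm because $\theta=\rho^{1+\alpha}$. Hence $F$ is $C^{1,\alpha}$ and is supported in $K$.

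The image of $F_0$ consists of four segments and a compact set $A\subset(\kappa/4)K$ with $|A|>0$. On $K_w\setminus\bigcup_lK_{wl}$ we have

$$F=b_w+\theta^{|w|}F_0\big((\cdot-c_w)/\rho^{|w|}\big).$$

The points lying in infinitely many $K_w$ have a null image, since $4\theta^2<1$. Thus $E:=F(K)\subset2K$ is, up to a null set, the union of the sets $A_w:=b_w+\theta^{|w|}A$.

The open squares $T_w:=b_w+\theta^{|w|}(-\kappa,\kappa)^2$ are pairwise disjoint. Indeed, $b_w+\theta^{|w|}(1-\theta)^{-1}K$ contains $T_w$ and the four corresponding squares for the words $wl$, and these five sets are disjoint.

Let $a=(1,0)$ and $x_j=3\kappa\theta^j/5$. For $|w|=j$ we have $A_w+x_ja\subset T_w\setminus A_w$. Consequently,

$$|(E+x_ja)\setminus E|\ge4^j\theta^{2j}|A|=c\,x_j^{\gamma_0}.\tag{10}$$

Now let $Q=5K$, let $\eta$ be uniform on $3K$, and put

$$G(x,y):=F(y+2a)+F(y-2a)+x\chi(y)a.$$

Here $\chi$ is smooth with values in $[0,1]$, equal to $1$ on $K+2a$ and to $0$ on $K-2a$. Let $f=f(y)\in[0,1]$ be smooth, equal to $0$ on $K\pm2a$ and to $1$ on the boundary of $Q$.

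If $\eta\in E\cup(E+xa)$, there is an equilibrium with $f=0$. For almost every other $\eta$ there is no interior equilibrium, so all equilibria have $f=1$. Therefore

$$\vartheta(0)-\vartheta(x)=\frac{|(E+xa)\setminus E|}{36},$$

and (10) proves the claim. For a pessimistic leader use $-f$. ■

### 3.3. *A neutral leader*

A leader without an extreme view might give equal weight to all equilibria, as in the neutral approach of Salas and Svensson [14]. Such a leader is affected by every pair of equilibria that appears, and Corollary 2.1 fails.

**PROPOSITION 3.2** *There is a problem with $k=1$, $X=[0,1]$ and $C^\infty$ functions $G$ and $f$, satisfying Assumption 2.1 with $\alpha=1$, with the following property. For each $x\in X$ the set $Y(x,\xi)$ is almost surely finite, and*

$$\bar\vartheta(x):=\mathbb E\Big[\frac1{\#Y(x,\xi)}\sum_{y\in Y(x,\xi)}f(y)\Big]$$

*satisfies $\bar\vartheta(x)-\bar\vartheta(0)\ge c\,x\log(1/x)$ for all small $x>0$.*

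*Proof* Take a smooth function $\omega$ on $[0,1]$ with all derivatives zero at both endpoints. Let it increase strictly from $0$ to $2/3$, then decrease strictly to $1/3$, and then increase strictly to $1$. For $n\ge1$, put

$$\phi(y):=2^{-n}\big(1+\omega(n(n+1)y-n)\big)\qquad\text{on }[1/(n+1),1/n].$$

Extend $\phi$ to a smooth function on $[-1,2]$ that is strictly increasing on $[-1,0]$ and on $[1,2]$, with $\phi(-1)=-2$ and $\phi(2)=3$. Almost every $b\in(-2,3)$ has $1+2\cdot\mathbf 1_E(b)$ preimages under $\phi$, where

$$E:=\bigcup_{n\ge1}2^{-n}(4/3,5/3).$$

Let $Q=[-1,6]$. Let $G_0$ be smooth, equal to $\phi(y)$ on $[-1,2]$ and to $\phi(y-4)$ on $[3,6]$. On $[2,5/2]$ let it take each value in $[0,2]$ exactly once, and on $[5/2,3]$ let it stay below $-1$. Let $f\in[0,1]$ be smooth, equal to $0$ for $y\le5/2$ and to $1$ for $y\ge3$. Put $G(x,y):=G_0(y)+xf(y)$, and let $\eta$ be uniform on $[0,2]$.

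There are no boundary equilibria. Write $a=\mathbf 1_E(\eta)$ and $b=\mathbf 1_{E+x}(\eta)$. Almost surely there are $2+2a$ equilibria with $f=0$, there are $1+2b$ with $f=1$, and there are no others. The average of $f$ is therefore $(1+2b)/(3+2a+2b)$. Since $|E\setminus(E+x)|=|(E+x)\setminus E|$, we obtain

$$\bar\vartheta(x)-\bar\vartheta(0)=\frac12\Big(\frac15+\frac35-\frac13-\frac37\Big)|E\setminus(E+x)|=\frac2{105}|E\setminus(E+x)|.$$

Each component of $E$ with $2^{-n}\ge3x$ contributes an initial segment of length $x$ to $E\setminus(E+x)$. There are at least $c\log(1/x)$ such components. ■

## 4. Sample average approximation

Let $\xi^1,\dots,\xi^N$ be an independent sample of $\xi$. The SAA game replaces $\vartheta_i$ in (2) by

$$\vartheta_i^N(x):=\frac1N\sum_{n=1}^Nv_i(x,\xi^n).$$

These functions may be discontinuous. Nguyen, Westerhout and Guo [12] obtain the rate $N^{-1/2}$ for discontinuous integrands that are definable in an o-minimal structure. Corollary 2.1 gives this rate for our model without definability. Constants in this section may also depend on $M$, $m$ and $X$.

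A point of $X$ is a *$\tau$-Nash equilibrium* if no leader can lower its cost by more than $\tau$.

**PROPOSITION 4.1** *Let Assumption 2.1 hold, and put $\Delta_N:=\max_i\sup_X|\vartheta_i^N-\vartheta_i|$. For all $t>0$,*

$$\operatorname{Prob}\{\Delta_N>CN^{-1/2}+t\}\le Me^{-Nt^2/(2L^2)}.\tag{11}$$

*Every $\tau$-Nash equilibrium of either game is a $(\tau+2\Delta_N)$-Nash equilibrium of the other. With probability one, every accumulation point of a sequence of $\tau_N$-Nash equilibria of the SAA games, with $\tau_N\to0$, is a Nash equilibrium of (2).*

*Proof* Cover $X$ by at most $C\epsilon^{-m}$ balls $B(x^l,\epsilon)$. The brackets $v_i(x^l,\cdot)\pm o_i(x^l,\epsilon,\cdot)$ cover the class $\{v_i(x,\cdot):x\in X\}$. Since $o_i\le2L$, Corollary 2.1 bounds their $L^2$ size by $C\epsilon^{\beta/2}$. The bracketing entropy integral is therefore finite.

The expected supremum of the empirical process is at most a constant times this integral [17, Corollary 19.35]. Thus $\mathbb E\sup_X|\vartheta_i^N-\vartheta_i|\le CN^{-1/2}$. Changing one sample point changes this supremum by at most $2L/N$, so McDiarmid's inequality gives (11).

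The second assertion is immediate. The third follows from it, the Borel–Cantelli lemma and the continuity of $\vartheta_i$. ■

### 4.1. *Nash stationary points*

From now on let $\alpha=1$, so that $\partial\vartheta_i$ is well defined. The convergence theorems for SAA stationary points in [21], and the recent ones of Tian and Royset [16], concern Lipschitz integrands. In our setting such convergence fails, because derivatives of the scenario costs do not see the jumps.

*Example 4.1* Take one optimistic leader, $X=Q=[0,1]$, $G=x-y$ and $f=y+x/6$, with $\eta$ uniform on $[-1,2]$. If $\eta\le x$, then $0\in Y(x,\xi)$; otherwise $Y(x,\xi)=\{1\}$. Hence

$$v(x,\xi)=\mathbf 1_{\{\eta>x\}}+x/6,\qquad\vartheta(x)=2/3-x/6.$$

The only stationary point of the true problem is $x=1$. But with probability one, $\vartheta^N$ is affine with slope $1/6$ near $0$. So $x=0$ is a stationary point of every SAA problem.

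A remedy is to mollify, following Ermoliev, Norkin and Wets [7]. Fix a smooth probability density $\psi$ supported in the unit ball of $\mathbb R^m$; constants may now depend on $\psi$ too. Let $\vartheta_i^{N,\mu}$ and $\vartheta_i^\mu$ be the convolutions of $\vartheta_i^N$ and $\vartheta_i$ with $\mu^{-m}\psi(\cdot/\mu)$. Consider

$$0\in\nabla_{x_i}\vartheta_i^{N,\mu}(x)+\mathcal N_{X_i}(x_i),\qquad i=1,\dots,M.\tag{12}$$

This is a continuous variational inequality on a compact convex set, so it always has a solution. Let $\pi_i$ denote the projection onto the coordinates of leader $i$.

**THEOREM 4.1** *Let Assumption 2.1 hold with $\alpha=1$.*

*(i) For all $t,\mu\in(0,1]$,*

$$\operatorname{Prob}\Big\{\max_i\sup_X\|\nabla\vartheta_i^{N,\mu}-\nabla\vartheta_i^\mu\|>t\Big\}\le C(t\mu^2)^{-m}e^{-cN\mu t^2}.$$

*(ii) Let $\mu_N\to0$ and $N\mu_N/\log N\to\infty$, and let $x^N$ solve (12) with $\mu=\mu_N$. With probability one, every accumulation point $x^*$ of $\{x^N\}$ satisfies*

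$$0\in\pi_i\,\partial\vartheta_i(x^*)+\mathcal N_{X_i}(x_i^*),\qquad i=1,\dots,M.\tag{13}$$

*In particular, (13) has a solution.*

*Proof* Part (i). Since $\int\nabla\psi=0$, the gradient $\nabla\vartheta_i^{N,\mu}(x)$ is the sample mean of

$$\gamma_i(x,\xi):=\frac1\mu\int\big(v_i(x-\mu u,\xi)-v_i(x,\xi)\big)\nabla\psi(u)\,du,$$

and $\mathbb E[\gamma_i(x,\xi)]=\nabla\vartheta_i^\mu(x)$. We have $\|\gamma_i\|\le Co_i(x,\mu,\xi)/\mu\le C/\mu$. By Corollary 2.1,

$$\mathbb E\|\gamma_i\|^2\le C\mu^{-2}\,\mathbb E[o_i(x,\mu,\xi)]\le C/\mu.$$

Bernstein's inequality, applied coordinatewise, bounds the probability of a deviation $t/2$ at a fixed $x$ by $Ce^{-cN\mu t^2}$. The function $\gamma_i(\cdot,\xi)$ is the gradient of a mollified bounded function, so it is $C\mu^{-2}$-Lipschitz. A union bound over a $ct\mu^2$-net of $X$ proves (i).

Part (ii). For each fixed $t$, the bound in (i) with $\mu=\mu_N$ is summable in $N$. So the gradient error tends to zero uniformly on $X$, with probability one.

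Since $\vartheta_i$ is Lipschitz, $\nabla\vartheta_i^{\mu_N}(x^N)$ is an average of gradients of $\vartheta_i$ over $B(x^N,\mu_N)$. The map $\partial\vartheta_i$ is upper semicontinuous with compact convex values. Hence, along a subsequence with $x^N\to x^*$, these averages converge to an element of $\partial\vartheta_i(x^*)$. The graph of $\mathcal N_{X_i}$ is closed, so we may pass to the limit in (12). ■

*Remark 4.1* Condition (13) is the Nash-C-stationarity condition (33) of [21] if $M=1$, or if each $\vartheta_i$ is strictly differentiable at $x^*$. In general it can be weaker, because $\pi_i\partial\vartheta_i$ may be larger than the partial Clarke subdifferential.

*Remark 4.2* The scale $\log N/N$ in (ii) is the right one. In Example 4.1, the longest gap left by the sample in $[0,1/2]$ is of order $\log N/N$. If $N\mu_N/\log N\to0$, this gap exceeds $2\mu_N$ with probability tending to one. At its midpoint $a$, the mollified objective then has slope $1/6$. A minimizer over $[0,a]$ therefore solves (12), at distance at least $1/2$ from the true stationary point.

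## 5. Concluding remarks

Under Assumption 2.1, a random term in the second stage can replace strong monotonicity for optimistic and pessimistic leaders and for fixed mixtures of the two. In dimension at least two, $C^{1,1}$ is the exact threshold on the Hölder scale for Lipschitz expected costs. For a neutral leader, even $C^\infty$ data are not enough.

The results have several limitations. The constants depend on $k$ and on the number of faces of $Q$, and we have not tried to control this dependence. The shock must have a density in all $k$ coordinates, since an independent follower who receives no shock can still produce a jump. We make no claim that (2) has a pure Nash equilibrium, and evaluating $v_i$ still requires a global search over the second-stage equilibria. Finally, the proof uses the piecewise affine structure of the projection onto $Q$. We do not know whether the Lipschitz estimate holds for every compact convex set $Q$.
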